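# Random correlation matrices with exact marginal distributions, and the limits of partial correlation vines

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62H20; secondary 62E15

**Keywords:** Beta distribution; Exchangeable array; Partial correlation vine; Prescribed marginal distribution

## Abstract

The C-vine method of Joe and Kurowicka gives the entries of a random $d\times d$ correlation matrix a common mean and, for a limited range of $d$, a common variance. We fix the whole marginal distribution. For every $d$ and every positive density $f$ on $(0,1)$, we construct without rejection an exchangeable random matrix in which each correlation has density $f$ and disjoint principal submatrices are independent. Its joint density is positive almost everywhere on the set of correlation matrices with positive entries. The same holds on the set of all correlation matrices if $f$ is positive on $(-1,1)$ and $f(t)/f(-t)$ is at least 1 and non-decreasing for $t>0$. Without the independence requirement, Beta margins on $(-1,1)$ with mean $\mu$ are attainable for even $d$ if and only if $\mu>-1/(d-1)$, and for odd $d$ if $\mu>-1/d$. We also prove a sharp threshold for the first-moment C-vine recursion with Beta distributions on $(0,1)$ having a fixed first parameter. Finally, for every $d\ge9$, some correlation matrices with positive entries have a negative partial correlation on every regular vine. This answers a question of Joe and Kurowicka in the negative.

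## 1. Introduction

For $d\ge2$, write $\mathcal R_d$ for the set of positive definite $d\times d$ correlation matrices and $\mathcal R_d^+$ for those with all entries positive. Distributions on these sets serve as priors and as inputs to simulation studies, where one often wants to specify the distribution of a single correlation.

Exact margins are well known in the symmetric case. Under the LKJ distribution of [1,2], each correlation is Beta$(\alpha,\alpha)$ on $(-1,1)$, where any $\alpha>(d-2)/2$ can be chosen. The correlation matrix of an inverse Wishart matrix with identity scale and $2\alpha+d-1$ degrees of freedom has these margins for any $\alpha>0$; see [3,4]. Less is known in the asymmetric case. The method in [5] adjusts location and dispersion through the matrix logarithm, and it yields an asymmetric Beta distribution for the single parameter of an equicorrelation matrix. The method in [6] constrains the average correlation.

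The closest earlier work is that of Joe and Kurowicka [7]. We keep their two cases, writing $\Omega$ for the set of matrices and $\mathcal I$ for the range of a correlation:

Case 1: $\Omega=\mathcal R_d$ and $\mathcal I=(-1,1)$;

Case 2: $\Omega=\mathcal R_d^+$ and $\mathcal I=(0,1)$.

In both cases $\Omega$ is an open convex subset of $\mathbb R^{d(d-1)/2}$. We say that a random matrix *covers* $\Omega$ if it lies in $\Omega$ almost surely and has a Lebesgue density that is positive almost everywhere on $\Omega$.

In [7], independent Beta partial correlations are placed on a C-vine and tuned, tree by tree, so that all correlations share one or two moments. This leaves three gaps.

- Only two moments are controlled. Closeness of the margins to a Beta distribution is observed by simulation.
- The dimension that can be reached depends on the target. The moments of Beta$(1,0.5)$ on $(0,1)$ and of Beta$(1,0.6)$ on $(-1,1)$ are matched only up to $d=3$ [7, Tables 5 and 7].
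- In Case 2, moment control and coverage are not obtained together. Positive C-vines miss part of $\mathcal R_d^+$ for $d\ge4$, and the acceptance–rejection algorithm that reaches all of $\mathcal R_d^+$ matches moments only approximately.

Our main result, Theorem 1, closes these gaps in Case 2: every positive density on $(0,1)$ is attained exactly, in every dimension, by a matrix that covers $\mathcal R_d^+$. In Case 1 it does the same for a class of densities that includes all Beta$(a,b)$ densities with $a\ge b$. Theorem 2 treats Beta margins with negative mean, under a condition that is necessary and sufficient for even $d$.

A prescribed margin on $(0,1)$ alone is easy to obtain, by setting all correlations equal to one random variable. The difficulty is to combine it with coverage, and with independence of correlations that share no index. The C-vine with independent partial correlations has this independence before its permutation step, and Theorem 1 retains it.

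Two further results show how far vines can go. Proposition 3 replaces the sufficient condition of [7, Proposition 2] by a necessary and sufficient one. Theorem 3 concerns the open problem in [7, Appendix A.3], which asks whether every matrix in $\mathcal R_d^+$ has a regular vine with only non-negative partial correlations. The answer is no for all $d\ge9$.

Section 2 states the main result and solves a one-dimensional problem behind it. Section 3 has the algorithm and the proof. Section 4 deals with Beta margins and with the attainable means and variances. Sections 5 and 6 contain the results on vines, and Section 7 is a discussion. Three short complements are in the Appendix.

## 2. Generation via signed minima

This section states the main theorem and introduces the operation on which the construction rests. Throughout, $\boldsymbol I$ is the identity matrix, $\boldsymbol 1$ is a vector of ones, $\boldsymbol J=\boldsymbol 1\boldsymbol 1^\top$, and densities on $\mathcal I$ are zero outside $\mathcal I$.

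### 2.1. Admissible densities and main result

Call a probability density $f$ *admissible* if it is positive on $\mathcal I$ and, in Case 1 only,

$$
f(t)/f(-t)\ \text{ is at least 1 and non-decreasing for } 0<t<1. \tag{1}
$$

Condition (1) holds for all positive symmetric densities. It holds for Beta$(a,b)$ on $(-1,1)$ when $a\ge b$, since the ratio is $\{(1+t)/(1-t)\}^{a-b}$. No smoothness is assumed.

**Theorem 1.** *Let $d\ge2$ and let $f$ be admissible, in Case 1 or Case 2. There is a random matrix $\boldsymbol R$, generated without rejection, such that:*

1. *$\boldsymbol R$ covers $\Omega$;*
2. *each $R_{ij}$ with $i\ne j$ has density $f$;*
3. *$\boldsymbol R$ is exchangeable, that is, its distribution is invariant under simultaneous permutations of rows and columns;*
4. *principal submatrices on pairwise disjoint index sets are mutually independent.*

If a matrix covers $\Omega$, then by Fubini's theorem each of its correlations has a density that can be taken positive on $\mathcal I$. Hence in Case 2 the theorem characterizes the possible common margins, and these do not depend on $d$.

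### 2.2. Square root of a density

Define the signed minimum

$$
x\sqcap y=\operatorname{sgn}(xy)\min(|x|,|y|).
$$

For $x_1,\dots,x_d\in(0,1)$, the matrix $(\min(x_i,x_j))$ is positive semidefinite, being a covariance matrix of Brownian motion. So for $Y_i\in(-1,1)$, the values $Y_i\sqcap Y_j$ are the off-diagonal entries of a correlation matrix.

We need independent $Y_i$ whose signed minimum has a given density, with some room to perturb that density. The proof uses two tail functions that multiply under $\sqcap$, a device familiar from the analysis of min-sum decoding [8]. Put

$$
f_0(x)=f(-|x|)\ \text{ in Case 1},\qquad f_0=f\ \text{ in Case 2}.
$$

Then $0<f_0\le f$ on $\mathcal I$.

**Lemma 1.** *Let $f$ be admissible and let $\tilde f\ge f-f_0/4$ be a probability density on $\mathcal I$. In Case 1, assume also that $\tilde f-f$ is even and that $\int_{|x|>t}\tilde f\le\int_{|x|>t}f$ for $0<t<1$. Then there is a probability density $q\ge f_0/8$ on $\mathcal I$ such that $Y\sqcap Y'$ has density $\tilde f$ when $Y,Y'$ are independent with density $q$.*

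**Proof.** Let $\tilde H(t)=\int_{|x|>t}\tilde f$, so that $0<\tilde H(t)\le1$ for $0\le t<1$.

In Case 2, take

$$
q(t)=\frac{\tilde f(t)}{2\sqrt{\tilde H(t)}}. \tag{2}
$$

Then $q\ge3f/8$ and $\Pr(Y>t)=\tilde H(t)^{1/2}$. Hence $\Pr(Y\sqcap Y'>t)=\tilde H(t)$.

In Case 1, define for $0<t<1$

$$
h(t)=f(t)+f(-t),\qquad \tilde h(t)=\tilde f(t)+\tilde f(-t),\qquad k(t)=f(t)-f(-t)=\tilde f(t)-\tilde f(-t),
$$

and let $H(t)=\int_t^1h$ and $K(t)=\int_t^1k$. By (1), $k/h$ is non-negative and non-decreasing, so $K\ge kH/h$. Also, either $K>0$ on $[0,1)$ or $k\equiv0$; in the latter case read $k/\sqrt K$ as 0. Take

$$
q(\pm t)=\frac14\left\{\frac{\tilde h(t)}{\sqrt{\tilde H(t)}}\pm\frac{k(t)}{\sqrt{K(t)}}\right\},\qquad 0<t<1. \tag{3}
$$

Since $h(t)k(t)\le f(t)^2$ and $\tilde H\le H$,

$$
\frac{k(t)}{\sqrt{K(t)}}\le\sqrt{\frac{h(t)k(t)}{H(t)}}\le\frac{f(t)}{\sqrt{\tilde H(t)}}.
$$

Moreover $\tilde h(t)\ge f(t)+f_0(t)/2$. Therefore $q\ge f_0/8$. Integration of (3) shows that $q$ has total mass 1 and that

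$$
\Pr(|Y|>t)=\sqrt{\tilde H(t)},\qquad \mathrm E\{\operatorname{sgn}(Y)\,1(|Y|>t)\}=\sqrt{K(t)}.
$$

For $Y\sqcap Y'$, the corresponding two functions are the squares $\tilde H$ and $K$. These are the functions belonging to $\tilde f$, and they determine the distribution. □

## 3. Algorithm to cover all of $\mathcal R_d$ or $\mathcal R_d^+$

Matrices of signed minima form a set of dimension less than $d$, so two modifications are needed. First, each entry is redrawn within a short interval, in a way that preserves its distribution. This produces a joint density. Second, some entries are drawn close to those of a template matrix. This produces coverage, and its effect on the margin is cancelled in advance by Lemma 1.

### 3.1. Templates and calibration

A *template* is a matrix $\boldsymbol S\in\Omega$ with no zero entry. Let $\lambda(\boldsymbol S)\in(0,1]$ be its smallest eigenvalue and put

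$$
\delta(\boldsymbol S)=\frac1{4d}\min\Big\{\lambda(\boldsymbol S),\ \min_{r,s}|S_{rs}|\Big\}.
$$

Fix a finite or infinite list of templates $\boldsymbol S^{(1)},\boldsymbol S^{(2)},\dots$, and write $\lambda_n,\delta_n$ for their values of $\lambda,\delta$. The matrix

$$
\boldsymbol C^{(n)}=\boldsymbol S^{(n)}-(\lambda_n/2)\boldsymbol I
$$

is positive definite with diagonal $1-\lambda_n/2$. All its entries, including the diagonal ones, satisfy $2\delta_n\le|C^{(n)}_{rs}|\le1-2\delta_n$. So the intervals $(C^{(n)}_{rs}-\delta_n,C^{(n)}_{rs}+\delta_n)$, $1\le r,s\le d$, lie in $\mathcal I$ and do not meet $(-\delta_n,\delta_n)$.

Let $g_{nrs}$ be the probability density proportional to $f_0$ on $(C^{(n)}_{rs}-\delta_n,C^{(n)}_{rs}+\delta_n)$. Let $g_n$ be the one proportional to $f_0$ on $(-\delta_n,\delta_n)$. If $m_n\in(0,1]$ is the smallest integral of $f_0$ over one of these intervals, then all these densities are at most $f_0/m_n$. Put

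$$
p_n=2^{-n-3}m_n\quad(n\ge1),\qquad p_0=1-\sum_{n\ge1}p_n\ge\frac78.
$$

Take independent $Y,Y'\sim g_n$ and $Z\sim d^{-2}\sum_{r,s}g_{nrs}$. Let $u_n$ be the density of $Y\sqcap Y'$ and $v_n$ the density of $\operatorname{sgn}(YY')Z$. Define

$$
\tilde f=f+\sum_{n\ge1}p_n^2(u_n-v_n). \tag{4}
$$

We check the hypotheses of Lemma 1. The sign of $YY'$ is $+1$ in Case 2. In Case 1 it is a fair sign, independent of $(|Y|,|Y'|)$, because $f_0$ is even. In both cases $v_n\le f_0/m_n$, so $\tilde f\ge f-f_0/4$, and $\tilde f$ integrates to 1. In Case 1, $u_n$ and $v_n$ are even, and the tail condition follows from $|Y\sqcap Y'|<\delta_n<|Z|$.

Let $q$ be given by (2) or (3). Since $\sum_{n\ge1}p_ng_n\le f_0/8\le q$, the function

$$
g_0=\frac1{p_0}\Big(q-\sum_{n\ge1}p_ng_n\Big) \tag{5}
$$

is a probability density. Finally set $\delta_0=1/d$.

### 3.2. Algorithm

Input $d$, $f$ and the list of templates.

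- **Step 1.** Independently for $i=1,\dots,d$, generate $N_i$ with $\Pr(N_i=n)=p_n$ for $n\ge0$, then $Y_i\sim g_{N_i}$, and an independent label $L_i$ uniform on $\{1,\dots,d\}$. Put $X_i=|Y_i|$ and $\xi_i=\operatorname{sgn}(Y_i)$.
- **Step 2.** Given Step 1, generate $Z_{ij}=Z_{ji}$ independently for all pairs $\{i,j\}$.
  - If $N_i=N_j=n\ge1$, call the pair *matched* and generate $Z_{ij}\sim g_{nL_iL_j}$.
  - Otherwise name the indices so that $X_i<X_j$. Cut $(0,X_j)$ at the multiples of $\min(\delta_{N_i},\delta_{N_j})(1-X_j)$. Generate $Z_{ij}$ from the density proportional to $z\mapsto g_{N_i}(\xi_iz)$ on the piece that contains $X_i$.
- **Step 3.** Return $R_{ij}=\xi_i\xi_jZ_{ij}$ for $i\ne j$, and $R_{ii}=1$.

Almost surely there are no ties, and the piece used in Step 2 has positive mass.

**Proposition 1.** *For any list of templates, $\boldsymbol R$ lies in $\Omega$ almost surely, has a joint density, and has properties 2–4 of Theorem 1. The joint density is positive almost everywhere on each open cube with center $\boldsymbol S^{(n)}$ and half-width $\delta_n$.*

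**Proof.** *Positive definiteness.* Set $Z_{ii}=1$ and write

$$
\boldsymbol Z=(\min(X_i,X_j))+\boldsymbol T+\boldsymbol D.
$$

Here $T_{ij}=C^{(n)}_{L_iL_j}$ if $N_i=N_j=n\ge1$, including when $i=j$, and $T_{ij}=0$ otherwise. After the indices are grouped by $N_i$, the matrix $\boldsymbol T$ is block diagonal with Gram matrices as blocks. So the first two terms are positive semidefinite. For the remainder $\boldsymbol D$ and $j\ne i$:

- if $N_i=0$, then $D_{ii}=1-X_i$ and $|D_{ij}|\le(1-X_i)/d$;
- if $N_i=n\ge1$, then $X_i<\delta_n$, so $D_{ii}=\lambda_n/2-X_i>(2d-1)\delta_n$, while $|D_{ij}|\le2\delta_n$ for a matched pair and $|D_{ij}|\le\delta_n$ for an unmatched one.

Thus $\boldsymbol D$ is symmetric and strictly diagonally dominant with positive diagonal. Hence $\boldsymbol Z$ is positive definite, and so is $\boldsymbol R$. In Case 2 all $\xi_i$ equal 1 and all $Z_{ij}$ are positive.

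*Margins.* Fix a pair $\{i,j\}$. Condition on values of $N_i,N_j$ for which it is unmatched, on $\xi_i,\xi_j,X_j$, and on the event $X_i<X_j$. The partition in Step 2 is now fixed, and $X_i$ has density proportional to $g_{N_i}(\xi_iz)$ on $(0,X_j)$. Redrawing $X_i$ within its piece leaves this distribution unchanged. The same holds with $i$ and $j$ exchanged. So, on the event that the pair is unmatched, $R_{ij}$ and $Y_i\sqcap Y_j$ have the same distribution.

By (5), the $Y_i$ are independent with density $q$, so $Y_i\sqcap Y_j$ has density $\tilde f$. The matched event accounts for the part $\sum_{n\ge1}p_n^2u_n$ of this density. Its contribution to the density of $R_{ij}$ is instead $\sum_{n\ge1}p_n^2v_n$. By (4), the density of $R_{ij}$ is

$$
\tilde f-\sum_{n\ge1}p_n^2u_n+\sum_{n\ge1}p_n^2v_n=f.
$$

*Exchangeability and independence.* The algorithm treats the indices symmetrically. The submatrix on an index set uses only the random numbers attached to indices and pairs in that set. This gives properties 3 and 4.

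*Joint density.* Given Step 1, the correlations are independent and have densities, so $\boldsymbol R$ has a density. The event that $N_i=n$, $L_i=i$ and $\xi_i=1$ for all $i$ has positive probability. Given this event, the density of $\boldsymbol R$ is $\prod_{i<j}g_{nij}(r_{ij})$, which is positive on the stated cube. □

**Proof of Theorem 1.** Use a list that is dense in $\Omega$, for example all templates with rational entries. Only coverage remains to be shown.

Let $G\subset\Omega$ have positive Lebesgue measure. The templates form an open subset of $\Omega$ of full measure. So there is a template $\boldsymbol S_0$ all of whose neighborhoods meet $G$ in positive measure. The function $\delta$ is positive and continuous on the templates. Therefore, for every $\boldsymbol S$ near $\boldsymbol S_0$, the open cube with center $\boldsymbol S$ and half-width $\delta(\boldsymbol S)$ is a neighborhood of $\boldsymbol S_0$. The list contains such an $\boldsymbol S$, and Proposition 1 gives $\Pr(\boldsymbol R\in G)>0$. □

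### 3.3. A version with one template

The infinite sums can be avoided. Generate one template $\boldsymbol S$ from a distribution that gives positive probability to every non-empty open subset of $\Omega$, and run the algorithm with that template alone.

In Case 1, $\boldsymbol S$ can be an LKJ matrix. In Case 2, one can take $\boldsymbol S=\boldsymbol I+V\boldsymbol U/|\lambda_{\min}(\boldsymbol U)|$. Here $\boldsymbol U$ is symmetric with zero diagonal, and $V$ and the $U_{ij}$, $i<j$, are independent and uniform on $(0,1)$. This map is continuous and onto $\mathcal R_d^+$, because a given $\boldsymbol S$ is obtained from $\boldsymbol U=\boldsymbol S-\boldsymbol I$ and $V=1-\lambda(\boldsymbol S)$.

The proof above shows that properties 1–3 still hold. Given $\boldsymbol S$, correlations in positions with pairwise disjoint indices are independent with density $f$. Since this joint distribution does not depend on $\boldsymbol S$, they are also independent unconditionally. We do not claim property 4 for larger submatrices in this version.

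## 4. Beta distributions

This section allows negative means, and means that vary with the position. Independence of disjoint submatrices is no longer required.

### 4.1. A prescribed matrix of means

Let $\mathcal B(m,\theta)$ be the Beta$(a,b)$ distribution on $\mathcal I$ with mean $m$ and $a+b=\theta$.

Let $\mathcal V_d$ be the set of matrices in the closure of $\Omega$ whose off-diagonal entries are all endpoints of $\mathcal I$. Viewing them as Gram matrices of unit vectors identifies them. In Case 1 they are the matrices $\boldsymbol s\boldsymbol s^\top$ with $\boldsymbol s\in\{-1,1\}^d$. In Case 2 they are the 0–1 matrices of equivalence relations. Let $\mathcal P_d$ be their convex hull; in Case 1 this is the cut polytope [9] in $\pm1$ coordinates. Let $\boldsymbol M_0$ be the correlation matrix whose off-diagonal entries equal the midpoint of $\mathcal I$.

The next proof combines Theorem 1 with the standard way of obtaining dependent Beta variables as sums of Dirichlet components; see, for example, [10]. Convex combinations of block correlation matrices are also used in [5], without prescribed margins.

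**Proposition 2.** *Let $\boldsymbol M=\varepsilon\boldsymbol M_0+(1-\varepsilon)\boldsymbol M_1$ with $0<\varepsilon<1$ and $\boldsymbol M_1\in\mathcal P_d$; every interior point of $\mathcal P_d$ has this form. For every $\theta>0$, there is a random matrix that covers $\Omega$ and has $R_{ij}\sim\mathcal B(M_{ij},\theta)$ for all $i\ne j$.*

*Conversely, let $\boldsymbol M\in\Omega$. If random matrices in $\Omega$ with margins $\mathcal B(M_{ij},\theta)$ exist for arbitrarily small $\theta$, then $\boldsymbol M\in\mathcal P_d$.*

**Proof.** Write $\boldsymbol M_1=\sum_{r=1}^k\pi_r\boldsymbol V_r$ with $\boldsymbol V_r\in\mathcal V_d$ and positive weights summing to 1. By Theorem 1, there is a matrix $\boldsymbol S$ that covers $\Omega$ and has Beta$(\varepsilon\theta/2,\varepsilon\theta/2)$ margins on $\mathcal I$. Independently of $\boldsymbol S$, take independent Gamma variables $G_0,\dots,G_k$ with unit scale and shapes $\varepsilon\theta,(1-\varepsilon)\theta\pi_1,\dots,(1-\varepsilon)\theta\pi_k$. Put $W_r=G_r/\sum_sG_s$ and

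$$
\boldsymbol R=W_0\boldsymbol S+\sum_{r=1}^kW_r\boldsymbol V_r.
$$

Then $\mathrm E(\boldsymbol R)=\boldsymbol M$, and $\boldsymbol R\in\Omega$ because $\Omega$ is open and convex.

Fix $i\ne j$ and map $\mathcal I$ increasingly and affinely onto $(0,1)$. Then $S_{ij}$ becomes a Beta$(\varepsilon\theta/2,\varepsilon\theta/2)$ variable $U$, and each $(\boldsymbol V_r)_{ij}$ becomes 0 or 1. The variables $G_0U$ and $G_0(1-U)$ are independent Gamma variables with shape $\varepsilon\theta/2$. So the image of $R_{ij}$ is a partial sum of independent Gamma variables divided by their total, which has shape $\theta$. Hence $R_{ij}\sim\mathcal B(M_{ij},\theta)$.

Given the weights, $\boldsymbol R$ has a density that is positive almost everywhere on $W_0\Omega+\sum_{r\ge1}W_r\boldsymbol V_r$. This set contains any given compact subset of $\Omega$ once $W_0$ is close enough to 1, an event of positive probability. So $\boldsymbol R$ covers $\Omega$.

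For the converse, let $\theta\to0$. The margins concentrate on the endpoints of $\mathcal I$, and the closure of $\Omega$ is compact. A subsequence of the random matrices therefore converges in distribution to a random element of $\mathcal V_d$ with mean $\boldsymbol M$. □

### 4.2. A common mean and variance

**Theorem 2.** *Let $d\ge2$, $a,b>0$ and $\mu=(a-b)/(a+b)$. Consider exchangeable random matrices that cover $\mathcal R_d$ and have Beta$(a,b)$ margins on $(-1,1)$.*

1. *For even $d$, such a matrix exists if and only if $\mu>-1/(d-1)$.*
2. *For odd $d$, it exists if $\mu>-1/d$, and only if $\mu>-1/(d-1)$. For fixed $\mu<-1/d$, it does not exist when $a+b$ is small enough.*

**Proof.** Necessity of $\mu>-1/(d-1)$ follows from

$$
0<\mathrm E(\boldsymbol 1^\top\boldsymbol R\boldsymbol 1)=d+d(d-1)\mu.
$$

Put $c=1/(d-1)$ for even $d$ and $c=1/d$ for odd $d$. The average of $\boldsymbol s\boldsymbol s^\top$ over the sign vectors with $\lfloor d/2\rfloor$ plus signs has all off-diagonal entries equal to $-c$. Since $\boldsymbol J\in\mathcal P_d$, every equicorrelation matrix with parameter in $[-c,1]$ lies in $\mathcal P_d$. If $\mu>-c$, choose $\varepsilon\in(0,1)$ with $\mu/(1-\varepsilon)\in[-c,1]$. Apply Proposition 2, in which $\boldsymbol M_0=\boldsymbol I$, and permute the indices uniformly at random.

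For odd $d$, every $\boldsymbol M\in\mathcal P_d$ has $\boldsymbol 1^\top\boldsymbol M\boldsymbol 1\ge1$. This excludes equicorrelation matrices with $\mu<-1/d$, so the last claim follows from the converse in Proposition 2. □

Thus Beta$(a,b)$ margins on $(-1,1)$ are possible in every dimension exactly when $a\ge b$. For $a<b$, all dimensions $d<2b/(b-a)-1$ are possible, and no dimension $d\ge2b/(b-a)$ is.

The two-moment problem of [7] is a special case.

**Corollary 1.** *Consider random matrices that cover $\Omega$ and whose correlations all have mean $\mu$ and variance $\sigma^2$.*

1. *In Case 2, for every $d\ge2$, one exists if and only if $0<\sigma^2<\mu(1-\mu)$.*
2. *In Case 1, for even $d$, one exists if and only if $0<\sigma^2<1-\mu^2$ and $\mu>-1/(d-1)$. For odd $d$, one exists if $0<\sigma^2<1-\mu^2$ and $\mu>-1/d$.*

**Proof.** The variance inequalities hold for every density on $\mathcal I$, and every pair $(\mu,\sigma^2)$ satisfying them belongs to a Beta distribution. Apply Theorems 1 and 2, noting that the proof of $\mu>-1/(d-1)$ used only the mean. □

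**Remark.** In Case 1 with $a>b$ there is a shorter generator. Let $\alpha=(a+b)/2$ and let $\boldsymbol S$ cover $\mathcal R_d$ with Beta$(\alpha,\alpha)$ margins. The LKJ C-vine provides $\boldsymbol S$ if $d<a+b+2$, and the inverse Wishart construction provides it for all $d$. With an independent $W\sim\text{Beta}(b,\alpha-b)$ on $(0,1)$, put

$$
\boldsymbol R=(1-W)\boldsymbol J+W\boldsymbol S.
$$

Then $(1-R_{ij})/2$ is a product of independent Beta$(b,\alpha-b)$ and Beta$(\alpha,\alpha)$ variables on $(0,1)$, so it is Beta$(b,a)$. Hence $R_{ij}$ is Beta$(a,b)$ on $(-1,1)$. Coverage follows as in Proposition 2.

## 5. Threshold for fixing the first moment with a C-vine

This section determines when the first-moment recursion of [7] can be continued indefinitely in Case 2.

Let the partial correlations of the C-vine be independent, with distribution Beta$(a,b_\ell)$ on $(0,1)$ in tree $\ell$. For $X\sim\text{Beta}(a,b)$, put $\mu_{a,b}=a/(a+b)$ and $\gamma_{a,b}=\mathrm E\sqrt{1-X^2}$. By [7, Eqs. (6) and (7)], equality of the means of all correlations amounts to

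$$
\mu_{a,b_{\ell+1}}=\mu_{a,b_\ell}\,\frac{1-\mu_{a,b_\ell}}{\gamma_{a,b_\ell}^2}. \tag{6}
$$

The recursion stops when the right side is 1 or more.

The proof of [7, Proposition 2] shows that the factor $(1-\mu_{a,b})/\gamma_{a,b}^2$ is at most 1 when $b\ge\{-a+\sqrt{a^2+4(a+1)^2}\}/2$. That bound exceeds 1 and grows linearly in $a$. A much smaller threshold is reported numerically in [7, Section 5.1 and Table 3]. We prove that this threshold exists, is unique, and is bounded in $a$.

**Proposition 3.** *For every $a>0$ there is $b_{\min}(a)\in(0,2/3)$ such that $(1-\mu_{a,b})/\gamma_{a,b}^2$ is greater than 1 for $b<b_{\min}(a)$, equal to 1 at $b=b_{\min}(a)$, and less than 1 for $b>b_{\min}(a)$. Recursion (6) can be continued for all $\ell$ if and only if $b_1\ge b_{\min}(a)$.*

**Proof.** Fix $a$ and let $\Lambda(b)=\log\{\gamma_{a,b}^2/(1-\mu_{a,b})\}$. Let $V\sim\text{Beta}(a,b+\frac12)$ and $s=\mathrm E(V)=a/(a+b+\frac12)$. Absorbing $\sqrt{1-x}$ into the Beta density gives

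$$
\Lambda(b)=\log\frac{\phi(b)}{\phi(a+b)}+2\log\mathrm E\sqrt{1+V},\qquad \phi(x)=\frac{\Gamma(x+\frac12)^2}{\Gamma(x)\Gamma(x+1)}.
$$

With $P(x)=x(x+\frac12)(x+1)$, the series for the digamma function yields

$$
\Delta(x):=(\log\phi)'(x)=\sum_{n\ge0}\frac1{2P(x+n)}\le\frac1{4x^2}. \tag{7}
$$

The inequality follows by telescoping $1/\{2P(y)\}\le1/(4y^2)-1/\{4(y+1)^2\}$.

*Step 1: $\Lambda>0$ for $b\ge2/3$.* By Jensen's inequality and concavity of the logarithm,

$$
2\log\mathrm E\sqrt{1+V}\ge\mathrm E\log(1+V)\ge s\log2.
$$

Together with (7), this gives

$$
\Lambda(b)\ge s\log2-\frac a{4b(a+b)}\ge s\Big(\log2-\frac{b+\frac12}{4b^2}\Big)\ge s\Big(\log2-\frac{21}{32}\Big)>0.
$$

*Step 2: $\Lambda'>0$ for $0<b\le2/3$.* For bounded $h$, we have $\partial_b\mathrm E\,h(V)=\operatorname{Cov}\{h(V),\log(1-V)\}$. The function $v-2\sqrt{1+v}$ is increasing and $\log(1-v)$ is decreasing, so their covariance is at most 0. Thus

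$$
2\,\partial_b\mathrm E\sqrt{1+V}\ge\partial_b\mathrm E(V)=-\frac{s(1-s)}{b+\frac12}.
$$

Since $\mathrm E\sqrt{1+V}\ge1$, the same lower bound holds for $2\,\partial_b\log\mathrm E\sqrt{1+V}$.

The function $P(x)/(x+\frac12)^3$ is increasing, so $P(b)/P(a+b)\le(1-s)^3$. Every term in the series for $\Delta(b)-\Delta(a+b)$ is positive. Keeping only the first,

$$
\Delta(b)-\Delta(a+b)\ge\frac{1-(1-s)^3}{2P(b)}\ge\frac{3s(1-s)}{2P(b)}.
$$

Therefore

$$
\Lambda'(b)\ge\frac{s(1-s)}{b+\frac12}\Big\{\frac3{2b(b+1)}-1\Big\}>0.
$$

*Step 3: the recursion.* As $b\to0$, $\phi(b)\to0$ and $\Lambda(b)\to-\infty$. So $\Lambda$ has exactly one zero $b_{\min}(a)$, and it lies in $(0,2/3)$.

Equation (6) reads $\mu_{a,b_{\ell+1}}=\mu_{a,b_\ell}e^{-\Lambda(b_\ell)}$. If $b_1\ge b_{\min}(a)$, then by induction the means are positive and non-increasing and the $b_\ell$ are non-decreasing, so the recursion never stops. If $b_1<b_{\min}(a)$, the $b_\ell$ decrease for as long as they are defined. By Step 2, each step then multiplies the mean by at least $e^{-\Lambda(b_1)}>1$, so the recursion stops. □

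## 6. Positive correlation matrices with no non-negative partial correlation vine

One might hope to cover $\mathcal R_d^+$ by keeping the partial correlations non-negative and letting the vine vary. This section shows that this is impossible for $d\ge9$. Correlations in the first tree are counted as partial correlations.

**Theorem 3.**

1. *For every $d\ge9$, there is a non-empty open set of matrices in $\mathcal R_d^+$ for which every regular vine has a negative partial correlation.*
2. *There is an absolute constant $c$ with the following property. For every $d\ge2$, there is a non-empty open set of matrices in $\mathcal R_d^+$ for which every regular vine has at most $c\,d^{13/7}$ non-negative partial correlations.*

A vine has $d(d-1)/2$ partial correlations. So in part 2, the proportion of negative ones tends to 1 as $d\to\infty$, whichever vine is chosen.

### 6.1. Ends of a set in a regular vine

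A regular vine is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the variables. The nodes of $T_{\ell+1}$ are the edges of $T_\ell$, and two of them may be joined only if they share a node of $T_\ell$. The *constraint set* of a node or edge is the set of variables from which it is built. We use the following standard facts [11,12].

- A node of $T_\ell$ has a constraint set of size $\ell$. An edge of $T_\ell$ joins nodes with constraint sets $S\cup\{i\}$ and $S\cup\{j\}$, where $|S|=\ell-1$, and it carries $\rho_{ij;S}$. The variables $i,j$ are called its conditioned variables.
- For $\ell\ge2$, this $S$ is the constraint set of the node of $T_{\ell-1}$ shared by the two joined nodes.
- Each pair $\{i,j\}$ is the conditioned pair of exactly one edge. Write $S_{ij}$ for the corresponding $S$.

It follows that if $S_{ij}\ne\emptyset$, then the node with constraint set $S_{ij}\cup\{i\}$ is an edge of the previous tree in which $i$ is again a conditioned variable.

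Call two distinct variables $i,j\in U$ the *ends* of $U$ if $U\setminus\{i,j\}\subset S_{ij}$. The next lemma is a form of a known property of maximal Arrow's single-peaked domains, whose relation to regular vines is developed in [13]. We include a direct proof.

**Lemma 2.** *Every set $U$ of at least two variables has exactly one pair of ends. An end of $U$ is an end of every subset of $U$ that contains it and has at least two elements.*

**Proof.** Start from any edge whose constraint set contains $U$, for instance the edge of $T_{d-1}$. If a conditioned variable lies outside $U$, delete it and pass to the corresponding edge of the previous tree. The other conditioned variable stays conditioned. Repeating this leads to an edge whose conditioned variables are ends of $U$.

Suppose $\{i,j\}$ and $\{i',j'\}$ are different pairs of ends. Apply the procedure to the set $\{i',j'\}$, starting from the edge of $\{i,j\}$. It shows that the edge of $\{i',j'\}$ lies in a strictly lower tree. By symmetry it also lies in a strictly higher tree, a contradiction.

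For a subset $U'\subset U$, start the procedure from the edge given by the ends of $U$. An end that belongs to $U'$ is never deleted, so it is an end of $U'$. □

### 6.2. Matrices from graphs

**Lemma 3.** *For every graph on $\{1,\dots,d\}$, there is a non-empty open subset of $\mathcal R_d^+$ on which $\rho_{ij;S}<0$ whenever $i$ and $j$ are non-adjacent and have a common neighbor in $S$.*

**Proof.** Let $\boldsymbol A$ be the adjacency matrix and put $\boldsymbol R=\boldsymbol I+\varepsilon\boldsymbol A+\varepsilon^3(\boldsymbol J-\boldsymbol I)$. For small $\varepsilon>0$, this matrix is in $\mathcal R_d^+$. If $i,j$ are non-adjacent and have $n\ge1$ common neighbors in $S$, then $\rho_{ij;S}$ has the sign of

$$
R_{ij}-\boldsymbol R_{iS}\boldsymbol R_{SS}^{-1}\boldsymbol R_{Sj}=-n\varepsilon^2+O(\varepsilon^3). \tag{8}
$$

There are finitely many triples $(i,j,S)$. So all these quantities are negative for small $\varepsilon$, and they remain negative in a neighborhood of $\boldsymbol R$. □

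**Proof of Theorem 3, part 1.** Arrange nine variables as the cells of a $3\times3$ grid, and call its rows and columns *lines*. Join two cells if they lie on a common line, and leave the other variables isolated. Take a matrix from Lemma 3 and suppose that some regular vine has no negative partial correlation. Then the ends of any set $U$ are adjacent or have no common neighbor in $U$.

For a cell $x$ and a line $L$, let $x_L$ be $x$ if $x\in L$, and otherwise the unique neighbor of $x$ in $L$. We claim:

$$
\text{if $x$ is an end of a set containing $L$, then $x_L$ is an end of $L$.} \tag{9}
$$

For $x\in L$, this is Lemma 2. For $x\notin L$, Lemma 2 shows that $x$ is an end of $L\cup\{x\}$. The other end must be $x_L$, because each other cell of $L$ is non-adjacent to $x$ and shares the neighbor $x_L$ with it. By Lemma 2 again, $x_L$ is an end of $L$.

Any two non-adjacent cells have a common neighbor, so the ends of the whole grid are adjacent. By symmetry, assume that they are $(1,1)$ and $(1,2)$. By (9), the ends of each row $k$ are $(k,1)$ and $(k,2)$.

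Column 3 has three cells and only two ends. So for some $k$, the cell $(k,3)$ is an end of neither column 3 nor row $k$. Let $x$ be an end of the union of these two lines. It lies on one of them, and for the other line $L$ we have $x_L=(k,3)$. This contradicts (9). □

**Proof of Theorem 3, part 2.** By Bertrand's postulate, there is a prime $p$ with $d^{1/7}<p\le2d^{1/7}$. Identify the variables with distinct non-zero vectors of $\mathbb F_p^7$, and join distinct $x,y$ if $x\cdot y=1$. Take a matrix from Lemma 3 and any regular vine.

Put $t=p^6$. The graph has at most $p^{13}/2$ edges, and the first $t$ trees have at most $td\le p^{13}$ edges. We may assume $t<d-1$, since otherwise there are no further trees.

The constraint sets of adjacent nodes of $T_t$ differ by the exchange of one element. A walk around $T_t$ visits all its nodes in fewer than $2d$ positions. Cut the walk into consecutive blocks of $\lfloor p^4/2\rfloor+1$ positions, the last possibly shorter. Let $\mathcal C$ consist of the constraint sets at the first positions of the blocks. Then $|\mathcal C|\le4p^3$. Moreover, for the constraint set $A$ of any node of $T_t$, there is $C\in\mathcal C$ with

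$$
|C\setminus A|\le p^4/2. \tag{10}
$$

For $C\in\mathcal C$, let $n_C(x,y)$ be the number of $z\in C$ with $z\cdot x=z\cdot y=1$. If $x,y$ are independent and uniform on $\mathbb F_p^7$, this is a sum of $t$ indicators, each with mean $p^{-2}$. Two of the indicators are independent if their vectors $z$ are linearly independent, and mutually exclusive otherwise. So $n_C$ has mean $p^4$ and variance at most $p^4$. Chebyshev's inequality gives $\Pr(n_C\le p^4/2)\le4p^{-4}$.

Call a pair of variables $\{x,y\}$ *exceptional* if $n_C(x,y)\le p^4/2$ for some $C\in\mathcal C$. The number of exceptional pairs is at most

$$
4p^3\cdot4p^{-4}\cdot p^{14}/2=8p^{13}.
$$

Now let $\{x,y\}$ be non-adjacent and not exceptional, with its edge in a tree $T_\ell$, $\ell>t$. The set $S_{xy}$ is the constraint set of a node of $T_{\ell-1}$, so it contains the constraint set $A$ of a node of $T_t$. By (10), $A$ contains a common neighbor of $x$ and $y$. Hence $\rho_{xy;S_{xy}}<0$.

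The number of non-negative partial correlations is therefore at most $10p^{13}\le10\cdot2^{13}d^{13/7}$. □

## 7. Discussion

The dimension limits seen in the tables of [7] come from the tree-by-tree method and not from the space of correlation matrices. For a non-negative mean, every variance allowed by the range of a single correlation is attainable in every dimension, with exact Beta margins and with coverage of $\mathcal R_d$ or $\mathcal R_d^+$. A negative mean does restrict the dimension, and for Beta margins Theorem 2 determines the largest dimension to within one.

These gains have a price. The generators here are not C-vines with independent partial correlations, and we have no simple formula for their joint densities. Coverage is also a qualitative property. The algorithm in Section 3 draws most entries close to signed minima, and it can give very small probability to other regions. For Beta margins on $(-1,1)$ with positive mean, the generator in the Remark of Section 4.2 is the easiest one to use.

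Several questions remain open. For odd $d$ and $-1/(d-1)<\mu\le-1/d$, we have not determined which values of $a+b$ are attainable. In Case 1, condition (1) is only shown to be sufficient. The existence of a non-negative partial correlation vine for every matrix in $\mathcal R_d^+$ holds for $d=3$ by [7, Appendix A.2] and for $d=4$ by Appendix A.3 below. It fails for $d\ge9$, and we have not decided it for $5\le d\le8$.

## Appendix. Auxiliary results

### A.1. Correlations that share an index

Under the LKJ distribution, any two correlations are independent, even if they share an index [14, Lemma 1]. This cannot be added to Theorem 1 for an asymmetric density in Case 1.

Let $d\ge3$ and let all correlations have the same distribution $F$, whose support contains $-1$. Suppose that $R_{12}$ is independent of $R_{13}$ and also independent of $R_{23}$. Writing $\boldsymbol R$ as a Gram matrix of unit vectors gives

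$$
|R_{13}+R_{23}|\le\sqrt{2+2R_{12}}.
$$

Given $R_{12}<-1+\eta$, both $R_{13}$ and $R_{23}$ still have distribution $F$. So $F$ and its reflection can be coupled within distance $\sqrt{2\eta}$ for every $\eta>0$. Hence $F$ is symmetric.

### A.2. An explicit example for $d=9$

In the grid of Section 6.2, give correlation $0.04$ to cells on a common line and $0.0001$ to all other pairs. The operator norm of $\boldsymbol R-\boldsymbol I$ is at most its row sum $0.1604$. So $\boldsymbol R\in\mathcal R_9^+$, and $\|\boldsymbol R_{SS}^{-1}-\boldsymbol I\|<0.192$ for every non-empty $S$. Also $\|\boldsymbol R_{iS}\|^2<0.00641$ for $i\notin S$.

If $i,j$ are non-adjacent and have a common neighbor in $S$, the left side of (8) is at most

$$
0.0001-0.0016+0.192\times0.00641<0.
$$

By the proof of Theorem 3, every regular vine of this matrix has a negative partial correlation.

### A.3. Dimension 4

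Let $\boldsymbol R\in\mathcal R_4^+$. Some off-diagonal entry of $\boldsymbol R^{-1}$ is negative, since otherwise all entries of $\boldsymbol R\boldsymbol R^{-1}$ would be positive. After relabeling, $\rho_{12;34}>0$.

For $i=1,2$, write $\{3,4\}=\{j_i,k_i\}$ with $\rho_{ij_i}\ge\rho_{ik_i}$. Then $\rho_{ij_i}>\rho_{ik_i}\rho_{34}$, so $\rho_{ij_i;k_i}>0$. The six positive parameters

$$
\rho_{34},\ \rho_{1k_1},\ \rho_{2k_2};\qquad \rho_{1j_1;k_1},\ \rho_{2j_2;k_2};\qquad \rho_{12;34}
$$

form a C-vine if $k_1=k_2$ and a D-vine otherwise.
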